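# Sharp bounds on the release of differentially private integer partitions in the high-privacy regime

Claude

*Autonomous unpublished manuscript*

**Keywords:** Randomized algorithms; Differential privacy; Integer partitions; Minimax risk

**Abstract.** We study the minimax $L_1$-risk of releasing a partition of an integer $N$ under pure $\varepsilon$-differential privacy. Earlier work determines its order of magnitude. We show that, as $N\to\infty$ and $\varepsilon\to0$ at arbitrary relative speed, the risk is given up to a factor $1+o(1)$ by a single scaling function of $\varepsilon N/\ln(1/\varepsilon)$. If this ratio tends to infinity, the risk is $(\kappa+o(1))\sqrt{N\ln(1/\varepsilon)/\varepsilon}$, where $\kappa\in[0.35,1.16]$ is defined by a variational formula. If instead $\varepsilon N$ is a positive constant, the risk is $N-\Theta(N^{1-1/k})$, where the integer $k\ge2$ jumps at explicit values of $\varepsilon N$.

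## 1. Introduction

How much accuracy a statistic must lose in order to protect individual records is a central question in differential privacy [1]. Integer partitions are a basic test case. They describe how often the items of a database occur without naming the items, as in password frequency lists and degree sequences of graphs.

Blocki et al. [2] released a partition of $N$ with $L_1$-error $O(\sqrt N/\varepsilon)$. For small $\varepsilon$, Aldà and Simon [3] proved that the minimax risk $R^\star$ is $\Omega(\sqrt{N/\varepsilon})$ if $N\ge1/(2\varepsilon)$ and $\Omega(N)$ otherwise. Suresh [4] gave a mechanism with error $O(\sqrt{N\log(2/\varepsilon)/\varepsilon})$ for $\Omega(1/N)\le\varepsilon\le1$. Manurangsi [5] proved a lower bound of the same order for $(\log N)/N<\varepsilon<10^{-6}$. These bounds are tight only up to constant factors. In particular, they do not identify when a private mechanism starts to outperform the trivial one, which returns the empty partition and has error $N$.

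In this work, we replace both bounds of [3] by asymptotic equalities. We prove that there is a continuous function $F$ such that
$$R^\star=(1+o(1))\,\frac{\ln(1/\varepsilon)}{\varepsilon}\,F\!\left(\frac{\varepsilon N}{\ln(1/\varepsilon)}\right)$$
whenever $N\to\infty$ and $\varepsilon\to0$. No relation between $N$ and $\varepsilon$ is assumed. The function satisfies $F(\theta)\sim\theta$ as $\theta\to0$ and $F(\theta)\sim\kappa\sqrt\theta$ as $\theta\to\infty$. We do not obtain closed forms for $F$ or $\kappa$.

The trivial mechanism turns out to be asymptotically optimal exactly when $\varepsilon N=o(\ln N)$. In that range we study the advantage $N-R^\star$, and here our results are explicit. For constant $\varepsilon N$, the advantage has order $N^{1/2}$ up to $\varepsilon N=\frac12\ln2$. It then has order $N^{2/3}$ up to $\frac12\ln3$, order $N^{3/4}$ up to $\ln2$, and so on. We determine all of these thresholds.

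Like those of [3–5], our lower bounds embed many small problems into one partition. Spreading them over geometrically growing scales is an idea of Manurangsi [5]. Our mechanism for large $N$ uses his split by rank, together with averaging over geometric blocks in the spirit of Suresh's smoothing [4].

To avoid losing constants, we embed arbitrary finite estimation problems, including the partition problem itself. We view optimal mechanisms as solutions of linear programs, as in [6,7]. We combine a dual solution with the technique of conditioning on the output and then exposing independent inputs one at a time [8,9]. The resulting tail bound lets us fix the input size at exactly $N$ without the factor 2 in $\varepsilon$ that the pairing argument described in [5] would cost.

## 2. Databases, diagrams, differential privacy

**Partitions as diagrams.** A *partition* is a non-increasing sequence $f=(f_1,f_2,\dots)$ of non-negative integers with finite sum $|f|$. We identify it with its *diagram*, the set of cells $(i,j)$ with $1\le j\le f_i$, where $i$ indexes rows. Then $\|f-g\|_1$ counts the cells that lie in exactly one of the two diagrams. We write $\mathbf e=(1,0,0,\dots)$ and $z^+=\max\{z,0\}$.

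**Databases and risk.** We use the model of [3]. A database is a histogram over a countably infinite universe, and two databases are adjacent if their $L_1$-distance is 1. A database induces a partition by sorting. Sorting does not increase $L_1$-distances [3, Proposition 1], and every partition is itself a database. We may therefore take the inputs to be partitions.

**Definition 1** ([1]). A mechanism $\mathcal M$ is *$\varepsilon$-private* if, for all inputs $f,g$ and all sets $S$ of outputs,
$$\Pr[\mathcal M(f)\in S]\le e^{\varepsilon\|f-g\|_1}\Pr[\mathcal M(g)\in S].$$

It suffices to check this for $\|f-g\|_1=1$. We use three standard facts. Post-processing preserves privacy. Privacy parameters add up under adaptive composition. Adding independent Laplace noise of scale $1/\varepsilon$ to the numbers of cells in disjoint regions is $\varepsilon$-private, and each noise term has expected absolute value $1/\varepsilon$.

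The minimax risk of [3] and its variant from [5] are
$$R^\star(N,\varepsilon)=\inf_{\mathcal M}\max_{|f|=N}\mathbb E\|\mathcal M(f)-f\|_1,\qquad \bar R(N,\varepsilon)=\inf_{\mathcal M}\max_{|f|\le N}\mathbb E\|\mathcal M(f)-f\|_1 .$$
Here $\mathcal M$ must be $\varepsilon$-private on partitions of all sizes, and it may output a partition of any integer. Clearly $R^\star\le\bar R\le N$, and both risks are non-increasing in $\varepsilon$.

**Lemma 1.**

1. *Any finitely supported real sequence $g$ can be converted into a random partition $\hat g$ such that $\mathbb E\|\hat g-f\|_1\le\|g-f\|_1$ for every partition $f$.*
2. *For every $\varepsilon$-private $\mathcal M$ and integer $p\ge0$, there is an $\varepsilon$-private mechanism whose error at $f$ never exceeds the error of $\mathcal M$ at $f+p\mathbf e$. Hence $R^\star$ is non-decreasing in $N$.*

**Proof.** For the first part, replace negative entries by 0, round each entry at random to a neighbouring integer without changing its mean, and sort. The rounding is harmless because $z\mapsto|z-f_i|$ is affine between consecutive integers. For the second part, apply this procedure to $\mathcal M(f+p\mathbf e)-p\mathbf e$, for which no rounding occurs. □

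Our mechanisms may thus output real sequences.

**Staircases.** Consider boxes with $a_j$ rows and $b_j$ columns, $0\le j<J$. Place box $j$ in the rows $(\sum_{i<j}a_i,\sum_{i\le j}a_i]$ and the columns $(\sum_{i>j}b_i,\sum_{i\ge j}b_i]$. We call this arrangement a *staircase*. Its *core* consists of the $\sum_{i<j}a_ib_j$ cells to the left of the boxes. The core together with an arbitrary diagram in each box is again a diagram.

## 3. Some prerequisites from decision theory

Let $\mathcal B_{a,b}$ be the set of diagrams inside an $a\times b$ box. Let $\rho(a,b,\eta)$ be the minimax risk of $\eta$-private mechanisms from $\mathcal B_{a,b}$ to itself. These mechanisms form a polytope, so the minimum is attained. Each of them extends to all partitions by first intersecting the input with the box. Define
$$\kappa=\sup_{a,b\ge1,\ \eta>0}\ \rho(a,b,\eta)\sqrt{\frac{\eta}{ab}} .\tag{1}$$

A *gadget* is a tuple $(a,b,\eta,\pi)$, where $\pi$ is a strictly positive distribution on $\mathcal B_{a,b}$. For $X\sim\pi$, its *mean size* is $\sigma=\mathbb E|X|$. Its *Bayes risk* $r$ is the minimum of $\mathbb E\|\mathcal M(X)-X\|_1$ over the polytope above.

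By the minimax theorem, the minimax risk over any subset of $\mathcal B_{a,b}$ equals the Bayes risk of some prior supported on that subset. Mixing in the uniform distribution with weight $\tau$ makes this prior positive and retains at least a fraction $1-\tau$ of its Bayes risk. Consequently, $\kappa$ is also the supremum of $r\sqrt{\eta/(ab)}$ over all gadgets.

Given a gadget, let $\mathcal C$ be the cone of functions $\phi:\mathcal B_{a,b}\to[0,\infty)$ that satisfy $\phi(x)\le e^{\eta\|x-x'\|_1}\phi(x')$ for all $x,x'$.

**Lemma 2.** *There is a function $\psi:\mathcal B_{a,b}\to\mathbb R$ with $\mathbb E\psi(X)=r$ such that*
$$\mathbb E\big[\phi(X)\big(\|X-y\|_1-\psi(X)\big)\big]\ge0\qquad\text{for all }\phi\in\mathcal C,\ y\in\mathcal B_{a,b}.$$

**Proof.** The number $r$ is the minimum of $\sum_{x,y}\pi(x)\phi_y(x)\|x-y\|_1$ over all families $\phi_y\in\mathcal C$ with $\sum_y\phi_y(x)=1$ for every $x$. This linear program is feasible and bounded. Strong duality gives multipliers $\nu(x)$ for the equality constraints such that $\sum_x\nu(x)=r$ and
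$$\sum_x\phi(x)\big(\pi(x)\|x-y\|_1-\nu(x)\big)\ge0$$
for all $y$ and all $\phi\in\mathcal C$. Take $\psi=\nu/\pi$. □

We also need the Azuma–Hoeffding inequality [10]. It states that a submartingale starting at 0, with increments bounded by $B$ in absolute value, is at most $-\xi J$ after $J$ steps with probability at most $e^{-\xi^2J/(2B^2)}$.

**Lemma 3.** *For every gadget there is a constant $B$ with the following property. Let $x_j,y_j$, $0\le j<J$, be positive integers with $0<\mu\le x_jy_j\le\eta/\varepsilon$. Draw $X_0,\dots,X_{J-1}$ independently from $\pi$. Replace each cell of $X_j$ by an $x_j\times y_j$ block, and put the result into box $j$ of the staircase with boxes $ax_j\times by_j$. Let $f_X$ be the resulting diagram, core included. Then, for every $\varepsilon$-private $\mathcal M$ and every $\xi>0$, the error $W=\|\mathcal M(f_X)-f_X\|_1$ satisfies*
$$\mathbb EW\ge\mu Jr,\qquad \Pr[W\le\mu J(r-2\xi)]\le2e^{-\xi^2J/(2B^2)} .$$

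**Proof.** Let $Y=\mathcal M(f_X)$. Fix one of the $x_jy_j$ positions within a block. Reading $Y$ at this position in every block of box $j$ gives a diagram in $\mathcal B_{a,b}$. Let $V_j$ be its distance from $X_j$, averaged over all positions. The error inside box $j$ is $x_jy_jV_j$, so $W\ge\mu\sum_jV_j$.

Given $Y=g$ and $X_0,\dots,X_{j-1}$, the distribution of $X_j$ is proportional to $\pi\phi$, where
$$\phi(x)=\Pr[Y=g\mid X_0,\dots,X_{j-1},\,X_j=x].$$
The later coordinates are independent of $X_0,\dots,X_j$, and $\varepsilon x_jy_j\le\eta$. Hence $\phi\in\mathcal C$, and Lemma 2 gives
$$\mathbb E[V_j-\psi(X_j)\mid Y,X_0,\dots,X_{j-1}]\ge0 .$$
Since $V_j$ is a function of $Y$ and $X_j$, the partial sums of $V_j-\psi(X_j)$ form a submartingale. The variables $\psi(X_j)-r$ are independent and centred. Both kinds of increment are bounded by $B=ab+\max|\psi|$. Taking expectations proves the first claim. Applying the Azuma–Hoeffding inequality to each of the two sums proves the second. □

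**Lemma 4.** $1/\sqrt8\le\kappa\le2/\sqrt3$.

**Proof.** For the lower bound, identify $\mathcal B_{1,b}$ with $\{0,\dots,b\}$ and put $q=e^{-\eta}$. Use the weights $\omega_0=\omega_b=1$ and $\omega_x=1-q$ for $0<x<b$. Fix a cell $c\in\{1,\dots,b\}$ and let $P(x)=\Pr[\mathcal M(x)\ge c]$. We have $\sum_{x<c}\omega_xq^{c-1-x}=\sum_{x\ge c}\omega_xq^{x-c}=1$. By privacy, the weighted error on this cell is
$$\sum_{x<c}\omega_xP(x)+\sum_{x\ge c}\omega_x(1-P(x))\ge E:=P(c-1)+1-P(c).$$
Privacy also gives $E\ge q(2-E)$, that is, $E\ge2q/(1+q)$. Summing over $c$ and normalizing the weights,
$$\rho(1,b,\eta)\ge\frac{2qb}{(1+q)\big(2+(b-1)(1-q)\big)} .$$
For $\eta=2/b$ and $b\to\infty$, the right-hand side is asymptotic to $b/4$. Thus $\kappa\ge\sqrt2/4$.

For the upper bound, we first show that, for every integer $d\ge1$,
$$\rho(a,b,\eta)\le\frac{db}3+\frac{1+a/d}{\eta}.\tag{2}$$
Extend the input by $f_i=b$ for $i\le0$. Cut $\mathbb Z$ into intervals of length $d$ with a uniformly random offset. On each interval meeting $[1,a]$, add Laplace noise to the sum of the $f_i$, and estimate each $f_i$ by the noisy mean. The expected number of these intervals is at most $1+a/d$, which accounts for the second term.

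The extended sequence is a sum of $b$ unit steps. A step that splits its interval into parts of lengths $t$ and $d-t$ contributes at most $2t(d-t)/d$ to the total deviation from the interval means. The average of this quantity over $t\in\{0,\dots,d-1\}$ is at most $d/3$. This proves (2).

Now take any gadget. Lemma 3 with $J=x_j=n$, $y_j=1$ and $\varepsilon=\eta/n$ gives $n^2r\le\rho(an^2,bn,\eta/n)$. Bound the right-hand side by (2) with $d=\lceil n\sqrt{3a/(b\eta)}\,\rceil$ and let $n\to\infty$. This yields $r\le2\sqrt{ab/(3\eta)}$. □

## 4. Main results

From now on we write
$$K=\varepsilon N,\qquad L=\ln(1/\varepsilon).$$
We prove all lower bounds for $R^\star$ and all upper bounds for $\bar R$. Every statement of this section therefore holds for both risks.

**Theorem 1.** *There is a continuous non-decreasing function $F:(0,\infty)\to(0,\infty)$ such that, whenever $N\to\infty$ and $\varepsilon\to0$,*
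$$R^\star(N,\varepsilon)=(1+o(1))\,\frac L\varepsilon\,F\!\left(\frac KL\right).$$
*It satisfies $F(\theta)<\theta$ for all $\theta$, $F(\theta)/\theta\to1$ as $\theta\to0$, and $F(\theta)/\sqrt\theta\to\kappa$ as $\theta\to\infty$. In particular, if $\varepsilon\to0$ and $K/L\to\infty$, then*
$$R^\star(N,\varepsilon)=(\kappa+o(1))\sqrt{N\ln(1/\varepsilon)/\varepsilon}.$$

For integers $k\ge2$, define
$$t_k=\max_{m\in\{1,\dots,k-1\}}\ \frac m2\ln\frac{k-m}{m}.$$
This sequence is strictly increasing. Starting from $t_2$, it reads
$$0,\quad\tfrac12\ln2,\quad\tfrac12\ln3,\quad\ln2,\quad\tfrac12\ln5,\quad\ln\tfrac52,\quad\dots$$

**Theorem 2.** *Let $k\ge2$, $N\ge1$ and $\varepsilon>0$.*

1. *If $K\le t_{k+1}$, then $R^\star(N,\varepsilon)\ge N-9kN^{1-1/k}$.*
2. *If $K\ge t_k+\gamma$ with $0<\gamma\le1$, then $\bar R(N,\varepsilon)\le N+1-\dfrac{\gamma^2}{60k^4}N^{1-1/k}$.*

*Hence, for fixed $K\in(t_k,t_{k+1}]$ and $N\to\infty$, we have $R^\star=N-\Theta(N^{1-1/k})$.*

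Since $t_3<1/2<t_4$, the range $N<1/(2\varepsilon)$ considered in [3] already contains two different exponents.

Let $w=0.2784\ldots$ be the solution of $we^{1+w}=1$. It is the maximum of $\eta/(1+e^\eta)$, attained at $\eta=1+w$. The substitution $m/k=1/(1+e^\eta)$ shows that $t_k\sim wk/2$.

**Theorem 3.** *Let $N\to\infty$, $K\to\infty$ and $K=o(\ln N)$. Then $R^\star=(1-o(1))N$, and*
$$N-R^\star=\begin{cases}N^{1-(w/2+o(1))/K}&\text{if }K\ln\ln N/\ln N\to0,\\ N^{1-(w+o(1))/K}&\text{if }K\ln\ln N/\ln N\to\infty.\end{cases}$$

**Corollary 1.** *As $N\to\infty$, we have $R^\star=(1-o(1))N$ if and only if $\varepsilon N=o(\ln N)$.*

## 5. Lower bounds

**Proof of Theorem 2, part 1.** Let $m\le k$ attain the maximum in the definition of $t_{k+1}$. Then
$$me^{2K/m}\le k+1-m.\tag{3}$$
Put $n=N/m$. If $n^{1/k}<2$, then $N^{1/k}<2k^{1/k}<3$ and the claim is trivial. Otherwise, take the staircase with the $k+1$ boxes $\lceil n^{j/k}\rceil\times\lceil n^{1-j/k}\rceil$, $0\le j\le k$. Its core has size
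$$c\le4\sum_{i<j}n^{1-(j-i)/k}\le\frac{4kn}{n^{1/k}-1}\le8kN^{1-1/k}.$$
We may assume $c\le N$, since otherwise the claim is again trivial.

Let $q=\lfloor(N-c)/m\rfloor\le n$, and fix a diagram with $q$ cells in each box. For an $m$-element set $S\subseteq\{0,\dots,k\}$, let $f_S$ consist of the core and the chosen diagrams in the boxes $j\in S$. Every $f_S$ has size $c+mq\le N$.

Fix an $\varepsilon$-private $\mathcal M$, an output $g$ and an index $j$. Put
$$A_1=\sum_{S\ni j}\Pr[\mathcal M(f_S)=g],\qquad A_0=\sum_{S\not\ni j}\Pr[\mathcal M(f_S)=g].$$
Exchanging $j\in S$ for an index outside $S$ moves $f_S$ by distance $2q\le2N/m$. Each set containing $j$ admits $k+1-m$ exchanges, and each set avoiding $j$ results from $m$ exchanges. Summing the privacy inequality over all exchanges gives $(k+1-m)A_1\le me^{2K/m}A_0$. By (3), $A_1\le A_0$.

Consider a cell of the chosen diagram in box $j$. The output $g$ errs on it with total weight $A_0$ if $g$ contains the cell, and with total weight $A_1$ otherwise. In both cases the weight is at least $A_1$. Summing over $g$, we see that for uniform $S$ the mechanism errs on this cell with probability at least $\Pr[j\in S]=m/(k+1)$.

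There are $(k+1)q$ such cells. By Lemma 1,
$$R^\star(N,\varepsilon)\ge R^\star(c+mq,\varepsilon)\ge mq\ge N-c-m\ge N-9kN^{1-1/k}.\qquad\square$$

All our other lower bounds come from the following result.

**Proposition 1.** *For every gadget there are constants $C,\varepsilon_0>0$ with the following property. Suppose that $\varepsilon\le\varepsilon_0$, that $h>0$ and the integer $J\ge1$ satisfy $Jh\le L-2\ln L$, and that*
$$K\ge J\eta\Big(\sigma+\frac{(1+1/L)\,ab}{e^h-1}\Big)+J^{2/3}.\tag{4}$$
*Then $\varepsilon R^\star(N,\varepsilon)\ge J\eta r-C\,(J^{6/7}+J/L)$.*

**Proof.** Implied constants depend only on the gadget. For $0\le j<J$, let
$$x_j=\lceil Le^{hj}\rceil,\qquad y_j=\lfloor\eta/(\varepsilon x_j)\rfloor .$$
Since $Jh\le L-2\ln L$, we have $x_j\le2/(\varepsilon L)$. Hence
$$\mu:=(\eta-2/L)/\varepsilon\le x_jy_j\le\eta/\varepsilon,$$
and $\mu>0$ if $\varepsilon_0$ is small. For $i<j$,
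$$x_iy_j\le\frac\eta\varepsilon\cdot\frac{x_i}{x_j}\le\frac\eta\varepsilon\,(1+1/L)\,e^{-h(j-i)} .$$

Form $f_X$ as in Lemma 3, and put $T=|f_X|$ and $D=J^{2/3}/\varepsilon\ge1$. The core has $ab\sum_{i<j}x_iy_j$ cells, so (4) gives $\mathbb ET\le N-D$. Call $X$ *typical* if $|T-\mathbb ET|\le D$. As $\operatorname{Var}T=O(J/\varepsilon^2)$, Chebyshev's inequality shows that $X$ is typical with probability $1-O(J^{-1/3})$.

We pad the first row in two ways. Let $p=\lfloor N-\mathbb ET-D\rfloor\ge0$, which does not depend on $X$, and let $f'_X=f_X+p\mathbf e$. For typical $X$, let $f''_X=f_X+(N-T)\mathbf e$. Then $f''_X$ is a partition of $N$, and $\|f''_X-f'_X\|_1\le2D+1\le3D$.

Let $\mathcal M$ be $\varepsilon$-private and put $\Delta=\mu J(r-2J^{-1/7})$. Lemma 1(2) and Lemma 3 give
$$\Pr\big[\|\mathcal M(f'_X)-f'_X\|_1\le\Delta\big]\le2e^{-J^{5/7}/(2B^2)} .$$
Apply the triangle inequality and Definition 1 for each typical $X$. This gives
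$$\Pr\big[X\text{ typical},\ \|\mathcal M(f''_X)-f''_X\|_1\le\Delta-3D\big]\le2e^{3J^{2/3}-J^{5/7}/(2B^2)}=O(J^{-1/3}),$$
because $5/7>2/3$. The worst-case risk of $\mathcal M$ on partitions of $N$ is therefore at least $(1-O(J^{-1/3}))(\Delta-3D)^+$. The claim follows, since
$$J\eta r-O(J^{6/7}+J/L)\le\varepsilon(\Delta-3D)^+\le J\eta r .\qquad\square$$

## 6. Upper bounds

**Proof of Theorem 2, part 2.** By monotonicity in $\varepsilon$, we may assume $K=t_k+\gamma$. Since $t_k\le k/(2e)$, we have $K\le k$. Put
$$u=N^{1/k},\qquad \beta=\frac{\gamma}{10k^2},\qquad q=\lfloor\beta N/u\rfloor ,$$
so that $K\beta\le\gamma/(10k)$.

Divide the rows into the classes $I_1=[1,u]$ and $I_s=(u^{s-1},u^s]$, $2\le s\le k$. Let $x_s=\sum_{i\in I_s}f_i$. Call $s$ *heavy* if $x_s\ge\beta N$, and *light* otherwise. If $s$ is heavy, then $f$ contains the rectangle with $\lceil u^{s-1}\rceil$ rows and $\lceil\beta N/u^s\rceil$ columns. This rectangle does not depend on $f$ and has at least $q$ cells. Fix a diagram $Q_s$ with $q$ cells inside it.

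Let
$$\phi_s(f)=\min\Big\{1,\ \frac1{3k}\exp\big(\varepsilon(N-|f|+2x_s)\big)\Big\}.$$
The mechanism outputs $Q_s$ with probability $\phi_s(f)/(2k)$. With the remaining probability $p_0(f)\ge1/2$, it outputs the empty partition.

Adding or removing a cell changes $2x_s-|f|$ by 1, so it changes $\phi_s$ by a factor of at most $e^\varepsilon$. For adjacent $f,f'$ we also have
$$p_0(f)-p_0(f')\le\frac{e^\varepsilon-1}{2k}\sum_s\phi_s(f)\le(e^\varepsilon-1)\,p_0(f').$$
The mechanism is thus $\varepsilon$-private.

If $|f|<(1-\beta)N$, its risk is at most $|f|+q/2\le N-\beta N/2$, which suffices. Now let $(1-\beta)N\le|f|\le N$. The risk is at most $|f|-q\Sigma/(2k)$, where
$$\Sigma=\sum_{s\text{ heavy}}\phi_s(f)-\sum_{s\text{ light}}\phi_s(f).$$
We claim that $\Sigma\ge\gamma/(3k)$. Every light $s$ satisfies
$$\phi_s(f)\le\frac{e^{3K\beta}}{3k}\le\frac{e^{0.3\gamma/k}}{3k}\le\frac1{2k}.$$
So if $\phi_s(f)=1$ for some heavy $s$, then $\Sigma\ge1/2$.

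Otherwise, let $m$ be the number of heavy classes. They contain at least $(1-(k+1)\beta)N>0$ cells, and $2K(k+1)\beta\le0.3\gamma$. By Jensen's inequality and the bound $k-m\le me^{2t_k/m}$,
$$3k\Sigma\ge me^{(2t_k+1.7\gamma)/m}-(k-m)e^{0.3\gamma/k}\ge me^{2t_k/m}\big(e^{1.7\gamma/m}-e^{0.3\gamma/m}\big)\ge\gamma .$$
This proves the claim. The risk is therefore at most $N-q\gamma/(6k^2)$, and $q\ge\beta N^{1-1/k}-1$ completes the proof. □

The next mechanism gains on all scales at once.

**Proposition 2.** *For every $w'>w$ there is a $c>0$ such that, for all $N\ge2$, $\varepsilon>0$ and integers $u\ge2$,*
$$\bar R(N,\varepsilon)\le N-\frac cu\Big(N-\frac{w'\log_uN}{\varepsilon}\Big)+\frac1\varepsilon .$$

**Proof.** Let $Z$ be a standard Laplace variable and $H(y)=\xi\,(y-1-w)^+$, where $0<\xi<1$. We first show that, for small enough $\xi$,
$$z-\mathbb E|z-H(z+Z)|\ge\tfrac\xi2(z-w')\qquad\text{for all }z\ge0.\tag{5}$$
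The function $\Psi(z)=\mathbb E(z+Z-1-w)^+$ is convex and increasing, and it equals $\frac12e^{z-1-w}$ for $z\le1+w$. Hence $\Psi(z)\ge\Psi(0)=w/2$, and the tangent at $1+w$ gives $\Psi(z)\ge(z-w)/2$. By the identity $z-|z-H|=H-2(H-z)^+$, the left-hand side of (5) equals
$$\xi\big(\Psi(z)-we^{-z(1/\xi-1)}\big).$$
For $z\le w'-w$, this is at least $-\xi w/2\ge\xi(z-w')/2$. For larger $z$, (5) holds once $\xi$ is so small that $we^{-(w'-w)(1/\xi-1)}\le(w'-w)/2$.

Now let $k=\lceil\log_uN\rceil$, $I_0=\{1\}$ and $I_s=(u^{s-1},u^s]$ for $1\le s\le k$. Release $\tilde x_s=x_s+Z_s/\varepsilon$, where $x_s=\sum_{i\in I_s}f_i$ and the $Z_s$ are independent copies of $Z$. Output $g_1=\tilde x_0$,
$$g_i=\frac{H(\varepsilon\tilde x_s)}{\varepsilon|I_s|}\qquad(i\in I_{s-1},\ 2\le s\le k),$$
and $g_i=0$ elsewhere.

For $s\ge2$ we have $|I_{s-1}|/|I_s|=1/u$, and $f_i\ge x_s/|I_s|$ for all $i\in I_{s-1}$. By the triangle inequality and (5),
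$$\mathbb E\sum_{i\in I_{s-1}}|f_i-g_i|\le x_{s-1}-\frac{x_s}u+\frac1u\,\mathbb E\Big|x_s-\frac{H(\varepsilon\tilde x_s)}\varepsilon\Big|\le x_{s-1}-\frac\xi{2u}\Big(x_s-\frac{w'}\varepsilon\Big).$$
Since $x_1\le(u-1)x_0$, the expected error in row 1 is $1/\varepsilon\le x_0-(x_0+x_1)/u+1/\varepsilon$. For $|f|\le N$, the total is thus at most
$$\Big(1-\frac\xi{2u}\Big)|f|+\frac{\xi w'(k-1)}{2u\varepsilon}+\frac1\varepsilon .$$
Take $c=\xi/2$. □

For large $N$, we spend a small part of the privacy budget on locating the boundary of the diagram. We then cover the boundary by boxes and use an optimal mechanism in each.

**Proposition 3.** *If $\varepsilon\to0$ and $K/L\to\infty$, then $\bar R(N,\varepsilon)\le(\kappa+o(1))\sqrt{NL/\varepsilon}$.*

**Proof.** Fix an integer $G\ge2$, on which implied constants may depend. Put $J=\lceil GL\rceil$ and
$$n_s=\lceil\sqrt K\,e^{s/G^2}\rceil,\qquad I_s=(n_{s-1},n_s],\qquad U_s=(n_s,n_{s+G}].$$
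Since $K\to\infty$, we have, uniformly in $s\ge1$,
$$|U_s|=(e^{1/G}-1+o(1))\,n_s,\qquad |I_s|=\Theta(n_s),\qquad|I_{s+G+1}|=\Theta(n_s).$$
Let $\alpha_s$ be the mean of $f_i$ over $I_s$. Then $\alpha_{s+G+1}\le f_i\le\alpha_s$ for all $i\in U_s$.

Draw $s_0$ uniformly from $\{1,\dots,G\}$ and let $S=\{s_0+jG:0\le j<J\}$. The sets $U_s$, $s\in S$, partition the rows $(n_{s_0},n^*]$, where $n^*=n_{s_0+JG}$. Note that $\sqrt{N/\varepsilon}\le n^*=O(\sqrt{N/\varepsilon})$.

*First stage.* For $1\le s\le(J+1)G+1$, release $\tilde\alpha_s=\alpha_s+\delta_s$, where the variables $|I_s|\delta_s$ are independent and Laplace of scale $G/\varepsilon$. For $s\in S$, set
$$b_s^-=\max\{0,\lfloor\tilde\alpha_{s+G+1}\rfloor\},\qquad b_s^+=\max\{b_s^-,\lceil\tilde\alpha_s\rceil\},\qquad d_s=b_s^+-b_s^- .$$

*Second stage.* Let $\varepsilon'=(1-1/G)\varepsilon$, and treat the rows as follows.

- Release each $f_i$ with $i\le n_{s_0}$ using Laplace noise of scale $1/\varepsilon'$.
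- The rows $i>n^*$ form a diagram. Release its first $\lfloor\sqrt K\rfloor$ column heights with the same kind of noise, apply Lemma 1(1), and transpose.
- For each $s\in S$, clip the values $f_i$, $i\in U_s$, to $[b_s^-,b_s^+]$ and subtract $b_s^-$. Release the resulting diagram by an optimal $\varepsilon'$-private mechanism for the $|U_s|\times d_s$ box, and add $b_s^-$ back.

Given the first stage, changing one cell affects at most one of these releases, and moves its input by distance at most 1. The second stage is thus $\varepsilon'$-private, and the whole mechanism is $\varepsilon$-private.

*Error.* Let $|f|\le N$. Rows beyond $n^*$ have length at most $N/n^*\le\sqrt K$. So the first two items contribute $O(\sqrt K/\varepsilon)=O(\sqrt{N/\varepsilon})$.

Put $\zeta_s=|\delta_s|+|\delta_{s+G+1}|$. Clipping changes each $f_i$, $i\in U_s$, by at most $\zeta_s$, and
$$\mathbb E\sum_{s\in S}|U_s|\zeta_s=O(L/\varepsilon).$$
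Both contributions so far are $o(\sqrt{NL/\varepsilon})$.

By (1) and the Cauchy–Schwarz and Jensen inequalities, the boxes contribute at most
$$\kappa\,\mathbb E\sum_{s\in S}\sqrt{|U_s|d_s/\varepsilon'}\le\kappa\Big(\frac J{\varepsilon'}\,\mathbb E\sum_{s\in S}|U_s|d_s\Big)^{1/2}.\tag{6}$$
We have $d_s\le\alpha_s-\alpha_{s+G+1}+\zeta_s+2$. The terms $\zeta_s+2$ add $O(L/\varepsilon+n^*)=o(N)$ to the last expectation. Each $s\le JG$ lies in $S$ with probability $1/G$, so the remaining terms add
$$\frac1G\sum_{s=1}^{JG}|U_s|\sum_{t=s}^{s+G}(\alpha_t-\alpha_{t+1})\le\frac{G+1}G\big(e^{1/G}-1+o(1)\big)\sum_{t\ge1}n_t(\alpha_t-\alpha_{t+1}).$$
The last sum equals $n_1\alpha_1+\sum_{t\ge2}|I_t|\alpha_t$, which is at most $N$ because $f$ is non-increasing. Hence (6) is at most
$$\Bigg(\kappa\sqrt{\frac{(G+1)(e^{1/G}-1)}{1-1/G}}+o(1)\Bigg)\sqrt{NL/\varepsilon}.$$
The factor multiplying $\kappa$ tends to 1 as $G\to\infty$. □

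## 7. Matching the bounds

**Proof of Theorem 3.** Under the hypotheses, $\varepsilon\to0$ and $L\sim\ln N$. Take the gadget with $a=b=1$ and $\eta=1+w$ in which the cell is present with probability $p=1/(1+e^\eta)$. Suppose a private mechanism reports the cell with probability $P_1$ when it is present and $P_0$ when it is absent. Then $pP_1\le(1-p)P_0$, so its risk is at least $p$. Thus $r=\sigma=p$, and $\eta p=w$.

Put
$$h=\frac{w(L-2\ln L)}K\to\infty,\qquad J=\Big\lfloor\frac{K-(K/w)^{2/3}}{w+2\eta/(e^h-1)}\Big\rfloor\le\frac Kw .$$
For large $N$, these values satisfy the conditions of Proposition 1, which gives
$$1-R^\star/N=O\big(e^{-h}+K^{-1/7}\big).\tag{7}$$
In particular, $R^\star\sim N$.

Suppose that $K\ln\ln N/\ln N\to\infty$. Then $h=o(\ln K)$, so (7) gives $N-R^\star\le N^{1-(w+o(1))/K}$. Conversely, fix $w''>w'>w$ and apply Proposition 2 with $u=\lceil N^{w''/K}\rceil=K^{o(1)}$. We obtain
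$$N-\bar R\ge N\Big(\frac{c\,(1-w'/w'')}u-\frac1K\Big)=N^{1-(w''+o(1))/K}.$$
Since $w''$ can be arbitrarily close to $w$, this settles the second case.

Suppose that $K\ln\ln N/\ln N\to0$. Apply Theorem 2(1) with the smallest admissible $k$, and Theorem 2(2) with $\gamma=1$ and the largest admissible $k$. Both values of $k$ are asymptotic to $2K/w$. Factors polynomial in $k$ are $N^{o(1/K)}$, because $K\ln K=o(\ln N)$. This settles the first case. □

**Proof of Theorem 1.** Define
$$F(\theta)=\limsup_{\varepsilon\to0}\ \frac\varepsilon L\,\bar R\big(\lfloor\theta L/\varepsilon\rfloor,\varepsilon\big).$$
This function is non-decreasing and at most $\theta$. We consider sequences with $N\to\infty$ and $\varepsilon\to0$ along which $K/L$ converges in $[0,\infty]$.

*Case 1: $K/L\to\theta\in(0,\infty)$.* In the spirit of Fekete's lemma, we use one instance of the partition problem as a gadget for all much larger instances. We claim that
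$$\liminf\frac\varepsilon LR^\star(N,\varepsilon)\ge\lambda F(\theta')\qquad\text{whenever }0<\lambda<1,\ \ 0<\lambda\theta'<\theta.\tag{8}$$

For small $\eta$, put $\ell=\ln(1/\eta)$ and $n=\lfloor\theta'\ell/\eta\rfloor$. Take a least favourable prior on the diagrams of size at most $n$ in $\mathcal B_{n,n}$, and mix in the uniform distribution on $\mathcal B_{n,n}$ with weight $n^{-2}$. This gives a gadget with
$$\sigma\le n+1,\qquad r\ge\bar R(n,\eta)-1.$$
Let $h=\ln(1+n^2\eta)$, and note that $h\sim\ell$ as $\eta\to0$. Fix any $\eta$ so small that $\lambda(\theta'\ell+3)/h<\theta$, and let $J=\lfloor\lambda L/h\rfloor$.

As $\varepsilon\to0$, we eventually have $Jh\le L-2\ln L$. The right-hand side of (4) is at most $\lambda L(\theta'\ell+3)/h+o(L)$, which is eventually below $K$. Proposition 1 therefore gives
$$\liminf\frac\varepsilon LR^\star(N,\varepsilon)\ge\lambda\,\frac\eta h\big(\bar R(n,\eta)-1\big).$$
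The upper limit of the right-hand side as $\eta\to0$ is $\lambda F(\theta')$. This proves (8).

Applying (8) to $N=\lfloor\theta L/\varepsilon\rfloor$ shows that
$$F(\theta)\le F(\theta')\le\frac{\theta'}\theta F(\theta)\qquad\text{for }\theta\le\theta'.$$
Hence $F$ is continuous. Continuity and monotonicity in $N$ give $\limsup(\varepsilon/L)\bar R\le F(\theta)$ along our sequence. Taking $\theta'=\theta$ and $\lambda\to1$ in (8), we conclude that $(\varepsilon/L)R^\star$ and $(\varepsilon/L)\bar R$ both converge to $F(\theta)$.

*Case 2: $K/L\to\infty$.* Fix a gadget and $\zeta>0$. Put
$$h=(1+\zeta)\sqrt{\eta abL/K}\to0,\qquad J=\lfloor(L-2\ln L)/h\rfloor\sim L/h .$$
The right-hand side of (4) is asymptotic to $L\eta ab/h^2=K/(1+\zeta)^2$, so Proposition 1 applies. It gives
$$R^\star\ge\frac{1-o(1)}{1+\zeta}\;r\sqrt{\frac\eta{ab}}\;\sqrt{\frac{NL}\varepsilon}.$$
Take the supremum over gadgets and let $\zeta\to0$. Together with Proposition 3, this shows that $R^\star\sim\bar R\sim\kappa\sqrt{NL/\varepsilon}$.

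*Case 3: $K/L\to0$.* If $K\ge1$, then $L\le\ln N$. Hence $K=o(\ln N)$. Theorem 2(1) covers subsequences with bounded $K$, and Theorem 3 covers those with $K\to\infty$. So $R^\star\sim\bar R\sim N$.

*Conclusion.* Let $\theta_i\to0$ or $\theta_i\to\infty$. By Case 1, we can choose $\varepsilon_i\le1/i$ such that $N_i=\lfloor\theta_iL_i/\varepsilon_i\rfloor\ge i$ and
$$\Big|\frac{\varepsilon_i}{L_i}R^\star(N_i,\varepsilon_i)-F(\theta_i)\Big|\le\frac{\min\{1,\theta_i\}}i ,$$
where $L_i=\ln(1/\varepsilon_i)$. Cases 3 and 2 then give $F(\theta_i)/\theta_i\to1$ and $F(\theta_i)/\sqrt{\theta_i}\to\kappa$, respectively. In particular, $F$ is positive, and the asserted formula holds in all three cases. Every sequence has a subsequence belonging to one of the cases, so the formula holds in general.

Finally, fix $\theta$ and apply Proposition 2 with $w'=1$ and a fixed integer $u\ge e^{2/\theta}$. For $N=\lfloor\theta L/\varepsilon\rfloor$ we have $\ln N\sim L$ and $1/\varepsilon=o(N)$. Hence $F(\theta)\le(1-c/(2u))\,\theta<\theta$. □

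**Proof of Corollary 1.** If $K=o(\ln N)$, apply Theorem 2(1) and Theorem 3 as in Case 3. Otherwise, $K\ge\theta\ln N$ along a subsequence, for some $\theta>0$. On this subsequence, Proposition 2 with $w'=1$ and a fixed integer $u\ge e^{2/\theta}$ gives $\bar R\le(1-c/(2u)+o(1))N$. □

## 8. Final remarks

The value of $\kappa$ within the interval of Lemma 4 remains open. So does the way in which the constant in Theorem 3 passes from $w/2$ to $w$ when $\varepsilon N$ is of order $\ln N/\ln\ln N$. The mechanism of Proposition 3 solves large linear programs, and we make no claim about its running time. Our lower bounds concern pure privacy only, whereas the order bound of [5] also holds for $(\varepsilon,\delta)$-privacy with $\delta<\varepsilon/10$.

## References

[1] C. Dwork, F. McSherry, K. Nissim, A. Smith, Calibrating noise to sensitivity in private data analysis, in: TCC, 2006, pp. 265–284.

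[2] J. Blocki, A. Datta, J. Bonneau, Differentially private password frequency lists, in: NDSS, 2016.

[3] F. Aldà, H.U. Simon, A lower bound on the release of differentially private integer partitions, Inf. Process. Lett. 129 (2018) 1–4.

[4] A.T. Suresh, Differentially private anonymized histograms, in: NeurIPS, 2019, pp. 7971–7981.

[5] P. Manurangsi, Tight bounds for differentially private anonymized histograms, in: SOSA, 2022; arXiv:2111.03257.

[6] A. Ghosh, T. Roughgarden, M. Sundararajan, Universally utility-maximizing privacy mechanisms, SIAM J. Comput. 41 (2012) 1673–1693.

[7] P. Kairouz, S. Oh, P. Viswanath, Extremal mechanisms for local differential privacy, arXiv:1407.1338, 2014.

[8] T. Steinke, M. Nasr, M. Jagielski, Privacy auditing with one (1) training run, in: NeurIPS, 2023; arXiv:2305.08846.

[9] M. Swanberg et al., A unified framework for adversary-aware differential privacy bounds, arXiv:2507.08158, 2025.

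[10] K. Azuma, Weighted sums of certain dependent random variables, Tôhoku Math. J. 19 (1967) 357–367.
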